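\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}aw}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Reused Gaussians in the gradient-free Schr\"odinger--F\"ollmer sampler: sharp error bounds and a threshold at $M=d^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger--F\"ollmer samplers draw from a distribution on $\R^d$ by discretizing a diffusion on $[0,1]$. Wang and Zhang (arXiv:2512.23965) proposed to estimate the drift at every step from one fixed batch of $M$ Gaussian vectors, and stated the $L^2$-Wasserstein bound $\mathcal O(dh+\sqrt{d/M})$ for step-size $h$. Their proof covers the gradient-based form of the estimator. We study the gradient-free form, at any fixed temperature, over targets whose density ratio to the Gaussian is bounded below and is Lipschitz together with its first two derivatives. For $M\ge\sqrt d$, the worst-case error has exact order $h+\sqrt d/M$. A small error $\epsilon$ therefore costs $\Theta(\sqrt d/\epsilon^2)$ density evaluations, in place of $\mathcal O(d^2/\epsilon^3)$. For $d^{1/3}\le M\le\sqrt d$ and $h\le d^{-1/2}$, the worst-case error is $d/M^2$ up to logarithmic factors. For $M=\lceil d^\alpha\rceil$ with $0<\alpha<1/3$ and $h\le 1/d$, it exceeds the stated bound by a power of $d$. Thus $1/3$ is the exact exponent below which that bound fails for the gradient-free sampler. The failure is caused by reuse: we construct nearly Gaussian targets on which one vector of the batch keeps reinforcing its own weight.
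\end{abstract}

\section{Introduction}
\noindent
Many problems in statistics and physics require samples from a distribution
\[
\mu(\mathrm d x)\propto \exp(-V(x))\dd x,\qquad x\in\R^d,
\]
where $d$ is large. Langevin algorithms use $\nabla V$ and must run until they mix. The Schr\"odinger--F\"ollmer sampler (SFS) of Huang et al.\ \cite{Huang} uses instead a diffusion of F\"ollmer \cite{Follmer}, which reaches $\mu$ at time one. Wang and Zhang \cite{WZ} added a temperature $\beta>0$. With $g=\mathrm d\mu/\mathrm d\mathcal N(0,\beta\mathbf I_d)$ and a standard Gaussian vector $\xi$, their diffusion is
\begin{equation}\label{eq:sde}
\mathrm d X_t=f(X_t,t)\dd t+\sqrt\beta\dd W_t,\quad X_0=0,\qquad
f(x,t)=\beta\,\nabla\ln\E\, g\big(x+\sqrt{(1-t)\beta}\,\xi\big).
\end{equation}
They also proposed to draw standard Gaussian vectors $\xi_1,\dots,\xi_M$ once and to use them in every estimate of $f$. With $h=1/N$ and $t_n=nh$, the gradient-free form of their sampler is
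\begin{equation}\label{eq:sfs}
Y_{n+1}=Y_n+h\widetilde f(Y_n,t_n)+\sqrt\beta\,\Delta W_n,\qquad
\widetilde f(x,t)=\sqrt{\frac{\beta}{1-t}}\;
\frac{\sum_{j=1}^M\xi_j\,g(x+\sqrt{(1-t)\beta}\,\xi_j)}{\sum_{j=1}^M g(x+\sqrt{(1-t)\beta}\,\xi_j)},
\end{equation}
where $Y_0=0$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. For smooth Lipschitz $g$ that is bounded below, \cite[Theorem 3.7]{WZ} states that
\begin{equation}\label{eq:WZ}
\W(\Law(Y_N),\mu)\le Cdh+C\sqrt{d/M},
\end{equation}
with $C$ independent of $d,h,M$. This gives accuracy $\epsilon$ with $\mathcal O(d^2/\epsilon^3)$ evaluations of $g$.

In \cite{WZ}, the estimator $\widetilde f$ is identified, through Stein's lemma, with the gradient-based estimator $\beta\sum_j\nabla g/\sum_j g$ evaluated at the same points. Stein's lemma concerns expectations, and the two sample averages are different. For $g\equiv1$, one of them vanishes and the other does not. The proof of \eqref{eq:WZ} uses a deterministic Lipschitz bound \cite[Proposition 3.6]{WZ}, which is available for the gradient-based estimator. It leaves the gradient-free sampler \eqref{eq:sfs} unanalyzed.

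Later work does not settle this case. Lin, Wang and Zhang \cite{LWZ} used a Runge--Kutta scheme to replace $dh$ by $(dh)^{3/2}|\ln h|$, keeping the term $\sqrt{d/M}$. Wang and Zhang \cite{WZTV} obtained $\mathcal O(dh|\ln h|+d/M)$ in total variation, for the gradient-based estimator with a new batch at each step. Their argument uses conditional unbiasedness, which is lost under reuse. Ren, He and Ouyang \cite{RHO} bounded the error of the gradient-free estimator with new batches, with rate $M^{-1/2}$. They also proved consistency of a different kind of reuse, in which the evaluation points stay fixed. We are led to ask:

\medskip
{\it How large must a reused batch be, and what does the sampler do when the batch is too small?}
\medskip

Let $\Err(d,M,N)$ be the largest $L^2$-Wasserstein error of \eqref{eq:sfs} over the targets of \cite[Proposition 3.2]{WZ}. For these, $g\ge\rho$ and $g,\nabla g,\nabla^2g$ are $L$-Lipschitz. For fixed $L,\beta>0$ and $\rho\in(0,1)$ we prove the following.
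\begin{itemize}
\item If $M\ge\sqrt d$, then for every $N$,
\[
\Err(d,M,N)\asymp h+\sqrt d/M .
\]
So for small $\epsilon$, a batch of order $\sqrt d/\epsilon$ is necessary and sufficient. In high dimension such a batch does not span $\R^d$, and the error of the estimated drift can be arbitrarily large.
\item If $d^{1/3}\le M\le\sqrt d\le N$, then up to powers of $\ln d$,
\[
\Err(d,M,N)\approx d/M^2 .
\]
\item The bound \eqref{eq:WZ} holds for \eqref{eq:sfs} when $M\ge d^{1/3}(\ln d)^2$. It fails by a power of $d$ when $M=\lceil d^\alpha\rceil$, $0<\alpha<1/3$ and $N\ge d$. It cannot be repaired by replacing $M^{-1/2}$ with any other negative power of $M$.
\end{itemize}
These lower bounds concern the sampler \eqref{eq:sfs} only. Other algorithms sample log-Lipschitz tilts of a Gaussian with a dimension-free expected number of evaluations \cite{Tilt}.

The proofs rest on two arguments.
\begin{itemize}
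\item[(1)] For large batches, we condition the drift on the path of the sampler, and show that the path carries little information about each vector of the batch. Conditioning of this kind gives the sharp propagation of chaos of Lacker \cite{Lacker}. A related quadratic gain for fresh minibatches is due to Das, Nagaraj and Raj \cite{DNR}. Bounding the bias from reused data by information is an idea of Russo and Zou \cite{RZ}; see also \cite{XR}.
\item[(2)] For small batches, we show that every Lipschitz $g$ looks radial at all points the sampler can query. This adapts an argument of Schechtman \cite{Schechtman}. The sampler then becomes a reinforced urn (see \cite{Pemantle} for such processes). We bound the growth of the urn for every Lipschitz reinforcement profile. We then construct a profile, from a lacunary power series, that attains this bound up to logarithms when $M\ge d^{1/3}$.
\end{itemize}

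Section \ref{sec:setting} fixes the setting. Section \ref{sec:results} states the results, Section \ref{sec:proofs} proves the two theorems, and Section \ref{sec:conclusion} concludes. Auxiliary proofs are in the appendices.

\section{The diffusion and the class of targets}\label{sec:setting}
\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|U\|_{L^p}=(\E\|U\|^p)^{1/p}$. The standard Gaussian measure is $\gamma^d$, and $x^{(1)}$ is the first coordinate of $x$. The distance $\W(\nu_1,\nu_2)$ is the infimum of $\|U_1-U_2\|_{L^2}$ over $U_i\sim\nu_i$. The matrix $\Xi\in\R^{d\times M}$ has columns $\xi_1,\dots,\xi_M$ and is independent of $W$. As in \cite{WZ}, $\Law(Y_N)$ accounts for the randomness of both $\Xi$ and $W$. Positive constants $c,C$ depend only on $L,\rho,\beta$ and may change from line to line.

Put $D=\sqrt d$, $\ell=\ln d$ and $s_n=\sqrt{1-t_n}$. For $n<N$ put $\delta_n=h/s_n$ and $\lambda_n=1+\ln(1/s_n^2)$. Comparison with integrals gives
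\begin{equation}\label{eq:sums}
\sum_{k=n}^{N-1}\delta_k\le2s_n,\qquad \sum_{k<n}\frac h{s_k^2}\le\ln\frac1{s_n^2},\qquad
\sum_{k\le n}\frac h{s_k^2}\le\lambda_n,\qquad \sum_{k<N}\delta_k\lambda_k^2\le C .
\end{equation}
We use three standard facts \cite{Vershynin}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/2)$. One has $\E\|\Xi\|\le\sqrt d+\sqrt M$. Finally, Bernstein's inequality says that an average of $M$ independent centered variables of bounded subexponential norm exceeds $u$ in modulus with probability at most $2\exp(-cM\min\{u,u^2\})$.

\subsection{The process and its Euler scheme with exact drift}
Fix $L,\beta>0$ and $\rho\in(0,1)$. All our upper bounds need only the following condition, which is \cite[Assumption 2.2]{WZ}.
\begin{assumption}\label{ass}
The density ratio $g$ and its gradient are $L$-Lipschitz, and $g\ge\rho$.
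\end{assumption}
Let $\mathcal G_d$ be the set of targets satisfying Assumption \ref{ass} for which, in addition, $g\in\mathcal C^3$ and $\nabla^2g$ is $L$-Lipschitz. By \cite[Proposition 3.2]{WZ}, they satisfy all the hypotheses under which \eqref{eq:WZ} is stated. Define
\[
\Err(d,M,N)=\sup_{\mu\in\mathcal G_d}\W(\Law(Y_N),\mu).
\]
The sequence $Y_n/\sqrt\beta$ is the sampler at temperature one for the ratio $g(\sqrt\beta\,\cdot)$. This rescaling changes distances and Lipschitz constants by powers of $\beta$ only. \emph{We therefore take $\beta=1$ in all formulas and proofs below.}

Under Assumption \ref{ass}, $\|f\|\le L/\rho$. Moreover $f(\cdot,t)$ is Lipschitz with constant $L_f=(1+L/\rho)L/\rho$, and \eqref{eq:sde} has a unique strong solution with $X_1\sim\mu$ \cite[Proposition 2.3]{WZ}. In particular,
\begin{equation}\label{eq:close}
\W(\mu,\gamma^d)\le\|X_1-W_1\|_{L^2}\le L/\rho .
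\end{equation}
Let $Z_{n+1}=Z_n+hf(Z_n,t_n)+\Delta W_n$, $Z_0=0$, be the scheme with exact drift. The next lemma follows from the well-known martingale property of F\"ollmer's drift. It is proved in Appendix \ref{app:exact}.
\begin{lem}\label{lem:exact}
Under Assumption \ref{ass}, $\W(\Law(Z_N),\mu)\le Ch$. For every $d$ there is $\mu\in\mathcal G_d$ such that $\W(\Law(Z_N),\mu)\ge ch$ for all $N$.
\end{lem}

\section{Error of the gradient-free sampler with a reused batch}\label{sec:results}
\subsection{Large batches}
Take first $g\equiv1$. Then $Y_N=W_1+AM^{-1}\sum_j\xi_j$, where $A=\sum_n\delta_n\in[1,2]$. Hence, for all $d,M,N$,
\begin{equation}\label{eq:gauss}
\Err(d,M,N)\ge\sqrt d\,\big(\sqrt{1+A^2/M}-1\big)\ge c\sqrt d/M .
\end{equation}
For $M\ge\sqrt d$, no target has a Monte Carlo error of larger order.
\begin{thm}\label{thm:large}
(Main result: large batches) Let $d,N\ge1$ and $M\ge\sqrt d$. Under Assumption \ref{ass},
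\[
\W(\Law(Y_N),\mu)\le C\big(h+\sqrt d/M\big).
\]
Conversely, $\Err(d,M,N)\ge c\,(h+\sqrt d/M)$.
\end{thm}
By \eqref{eq:gauss}, a small worst-case error forces $M\ge\sqrt d$. The theorem therefore determines the cost.
\begin{prop}\label{prop:cost}
Let $0<\epsilon\le c$. To have $\Err(d,M,N)\le\epsilon$, it is necessary that $N\ge c/\epsilon$ and $M\ge c\sqrt d/\epsilon$. It is sufficient that $N\ge C/\epsilon$ and $M\ge C\sqrt d/\epsilon$. The least number $NM$ of evaluations of $g$ is of order $\sqrt d/\epsilon^2$.
\end{prop}
Table \ref{tab} compares this with earlier guarantees.
\begin{table}[h]
\centering\footnotesize
\caption{Guarantees for accuracy $\epsilon$. Logarithms are omitted from the costs of \cite{LWZ,WZTV}. The bound of \cite{LWZ} is for a Runge--Kutta scheme. That of \cite{WZTV} is for gradients and new batches.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
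\toprule
&Metric&Error&$N$&$M$&Evaluations\\ \midrule
\cite{WZ}&$\W$&$\mathcal O(dh+\sqrt{d/M})$&$\mathcal O(d/\epsilon)$&$\mathcal O(d/\epsilon^2)$&$\mathcal O(d^2/\epsilon^3)$\\
\cite{LWZ}&$\W$&$\mathcal O((dh)^{3/2}|\ln h|+\sqrt{d/M})$&$\mathcal O(d/\epsilon^{2/3})$&$\mathcal O(d/\epsilon^2)$&$\mathcal O(d^2/\epsilon^{8/3})$\\
\cite{WZTV}&TV&$\mathcal O(dh|\ln h|+d/M)$&$\mathcal O(d/\epsilon)$&$\mathcal O(d/\epsilon)$&$\mathcal O(d^2/\epsilon^2)$\\
Theorem \ref{thm:large}&$\W$&$\Theta(h+\sqrt d/M)$, $M\ge\sqrt d$&$\Theta(1/\epsilon)$&$\Theta(\sqrt d/\epsilon)$&$\Theta(\sqrt d/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

The gain comes from averaging over the batch. For $g\equiv1$, the law of $Y_N$ given $\Xi$ is typically at distance of order $\sqrt{d/M}$ from $\mu$. To obtain independent outputs with the guarantee of Theorem \ref{thm:large}, one draws a new batch for each trajectory.

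\subsection{Small batches}
Below $M=\sqrt d$, other targets are worse than the Gaussian. Define
\begin{equation}\label{eq:r}
r(d,M)=\inf_{m\in\{1,2,\dots\}}\Big(\frac{\sqrt d}{M^{m+1}}\Big)^{1/(2^m-1)} .
\end{equation}
For $M\le\sqrt d$ one has $1/M\le r(d,M)\le\min\{1,\sqrt d/M^2\}$.
\begin{thm}\label{thm:small}
(Main result: small batches) Let $d\ge3$ and $M\le\sqrt d\le N$.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, $\W(\Law(Y_N),\mu)\le C(\ln d)^3\,d/M^2$.
\item[(ii)] $\Err(d,M,N)\ge c\,(\ln d)^{-24}\sqrt d\;r(d,M)$.
\end{itemize}
If also $M\ge d^{1/3}$, then $\sqrt d\,r(d,M)=d/M^2$, so the two bounds agree up to logarithmic factors.
\end{thm}
We have not optimized the powers of $\ln d$, and (ii) is of asymptotic interest. In this range the error is at least a constant, so the natural quantity is the error per coordinate, $\W/\sqrt d$. For small $h$, \eqref{eq:WZ} would bound it by $CM^{-1/2}$ in every dimension. The next result, proved in Appendix \ref{app:threshold}, says when this is so.
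\begin{prop}\label{prop:threshold}
Let $d\ge3$.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, the sampler \eqref{eq:sfs} satisfies \eqref{eq:WZ} for all $N$ and all $M\ge d^{1/3}(\ln d)^2$.
\item[(ii)] Let $0<\alpha<1/3$, $M=\lceil d^\alpha\rceil$ and $N\ge d$. For large $d$,
\[
\Err(d,M,N)\ge c\,(\ln d)^{-24}d^{1/2-\vartheta(\alpha)},\qquad
\vartheta(\alpha):=\max_{m\ge1}\frac{(m+1)\alpha-1/2}{2^m-1}<\frac\alpha2 .
\]
Thus \eqref{eq:WZ} fails for \eqref{eq:sfs} by a power of $d$.
\item[(iii)] There are no constants $C,\tau>0$ such that $\Err(d,M,N)\le Cdh+C\sqrt d\,M^{-\tau}$ for all $d,M,N$.
\end{itemize}
\end{prop}
For example, at $\alpha=1/4$ the error is at least $d^{5/12-o(1)}$, while \eqref{eq:WZ} would give $d^{3/8}$. The failure needs both reuse and the gradient-free form. It does not affect \eqref{eq:WZ} for the gradient-based estimator, and it disappears when the batch is redrawn at every step (Remark \ref{rem:fresh}).

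\section{Proofs of Theorem \ref{thm:large} and Theorem \ref{thm:small}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:large}}
For $t\in[t_n,t_{n+1}]$ set $Y(t)=Y_n+(t-t_n)\widetilde f(Y_n,t_n)+W_t-W_{t_n}$. Define
\[
\Y_t=\sigma(Y(t'):t'\le t),\qquad \mathcal F_t=\sigma(\Xi)\vee\Y_t,\qquad
u_n=\widetilde f(Y_n,t_n)-f(Y_n,t_n).
\]
The field $\mathcal F_t$ is also generated by $\Xi$ and $(W_{t'})_{t'\le t}$. All moments of $u_n$ are finite, because $\|\widetilde f(\cdot,t_n)\|\le\|\Xi\|/s_n$. The first step shows that only the conditional mean of $u_n$ matters.
\begin{lem}\label{lem:innov}
Under Assumption \ref{ass},
\[
\W(\Law(Y_N),\Law(Z_N))\le \exp(L_f)\sum_{n<N}h\,\big\|\E[u_n\mid\Y_{t_{n+1}}]\big\|_{L^2}.
\]
\end{lem}
\begin{proof}
By the innovation theorem \cite[Theorem 7.12]{LS}, an It\^o process with integrable drift and unit diffusion can be written in its own filtration with the drift replaced by its conditional mean. So there is a Brownian motion $B$ such that, on $[t_n,t_{n+1}]$,
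\[
\mathrm dY(t)=\big(f(Y_n,t_n)+\E[u_n\mid\Y_t]\big)\dd t+\mathrm dB_t .
\]
Drive $Z$ by $B$. Jensen's inequality gives
\[
\|Y_{n+1}-Z_{n+1}\|_{L^2}\le(1+L_fh)\|Y_n-Z_n\|_{L^2}+h\,\big\|\E[u_n\mid\Y_{t_{n+1}}]\big\|_{L^2},
\]
and we iterate.
\end{proof}

Next we expand the drift error at a deterministic point $(x,t)$. Put $s=\sqrt{1-t}$, $f=f(x,t)$ and
\[
Q=\E g(x+s\xi),\qquad \eta_j=\frac{g(x+s\xi_j)-Q}{s},\qquad \zeta_j=(\xi_j-sf)\eta_j-Qf .
\]
The variable $\eta_j$ is a centered $L$-Lipschitz function of $\xi_j$, so it is subgaussian. Stein's lemma gives $\E[\xi_j\eta_j]=Qf$, so $\zeta_j$ is centered. For each unit vector $\theta$, the subexponential norm of $\langle\theta,\zeta_j\rangle$ is at most $C$. Let a bar denote the average over $j$, and put $\bar g=Q+s\bar\eta\ge\rho$. Since $\widetilde f=(Q\bar\xi+s\,\overline{\xi\eta})/(s\bar g)$, we have
\begin{equation}\label{eq:dec}
\widetilde f-f=\frac{\bar\xi}{s}+v,\qquad
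v=\frac{\bar\zeta-\bar\xi\,\bar\eta}{\bar g}
=\frac{\bar\zeta}{Q}-\frac{\bar\eta}{\bar g}\Big(\bar\xi+\frac{s\bar\zeta}{Q}\Big).
\end{equation}
Write $v_n$ for the value of $v$ at $(Y_n,t_n)$.
\begin{rem}\label{rem:fresh}
At a point independent of the batch, \eqref{eq:dec} gives $\|\widetilde f-f\|_{L^2}\le Cs^{-1}\sqrt{d/M}$. If the batch is redrawn at every step, then Gronwall's inequality, \eqref{eq:sums} and Lemma \ref{lem:exact} bound the error by $C(h+\sqrt{d/M})$ for all $d,M,N$.
\end{rem}

Under reuse, $Y_n$ depends on $\Xi$. We remove this dependence by a change of measure. Set
\[
\Lambda_n=\sum_{k<n}\Big(\langle u_k,\Delta W_k\rangle+\frac h2\|u_k\|^2\Big),\qquad
I_n=\sum_{k<n}h\,\|u_k\|_{L^8}^2 .
\]
Conditioning one step at a time shows that $\exp(-\Lambda_n)$ is a martingale. Let $\mathrm d\Pp^0=\exp(-\Lambda_N)\dd\Pp$. By Girsanov's theorem, under $\Pp^0$ the process $Y(\cdot)$ is the interpolated scheme with exact drift, driven by an $\mathcal F_t$-Brownian motion. So \emph{under $\Pp^0$ the path $Y(\cdot)$ is independent of $\Xi$}, and $\Xi$ keeps its Gaussian law.

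The Burkholder--Davis--Gundy inequality gives $\|\Lambda_n\|_{L^4}\le C(1+I_n)$. If $T\ge0$ is $\mathcal F_{t_n}$-measurable, then $\E\exp(T-\Lambda_n)=\E^0\exp(T)$ and $T\le|\Lambda_n|+(T-\Lambda_n)_+$. Hence
\begin{equation}\label{eq:transfer}
\E^0\exp(T)\le C\quad\Longrightarrow\quad\|T\|_{L^4}\le C(1+I_n).
\end{equation}
Here and below, all $L^p$ norms refer to $\Pp$.

\begin{lem}\label{lem:info}
Under Assumption \ref{ass}, if $M\ge\sqrt d$, then $I_{n+1}\le C\lambda_nd/M$ for all $n<N$.
\end{lem}
\begin{proof}
Let $\Omega_0=\{\|\Xi\|\le3\sqrt{d+M}\}$, so that $\Pp(\Omega_0^c)\le\exp(-(d+M)/2)$. Put
\[
\kappa=\frac1M+\frac d{M^2}\le2\min\Big\{1,\frac dM\Big\}.
\]
Fix $(x,t)$ and $y\ge1$. We apply Bernstein's inequality, using a $1/2$-net of the unit sphere with at most $5^d$ points for $\bar\zeta$. With probability at least $1-C\exp(-y)$, the vector $\eta=(\eta_j)_j$ and the two averages satisfy
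\[
\|\eta\|^2\le C(M+y),\qquad \|\bar\xi\|^2\le C\frac{d+y}M,\qquad
\|\bar\zeta\|\le C\sqrt{\frac{d+y}M}+C\frac{d+y}M .
\]
If $d+y\le M$, these bounds give $|\bar\eta|\le C$ and $\|v\|^2\le C(d+y)/M$. If $d+y>M$, we use instead $\bar\zeta=\Xi\eta/M-sf\bar\eta-Qf$, together with $\|Qf\|\le L$ and $\|\bar\xi\|\,|\bar\eta|\le\|\Xi\|\|\eta\|/M$. On $\Omega_0$ this gives
\[
\|v\|^2\le C\frac{(d+M)(M+y)}{M^2}\le C\Big(\frac{d+y}M+\frac{dy}{M^2}\Big).
\]
In both cases $\|v\|^2\mathbf 1_{\Omega_0}\le C_1(d/M+\kappa y)$. By independence under $\Pp^0$, we may therefore apply \eqref{eq:transfer} to
\[
T=\frac1{2\kappa}\Big(\frac{\|v_n\|^2\mathbf 1_{\Omega_0}}{C_1}-\frac dM\Big)_+ .
\]
Outside $\Omega_0$ we use $|\eta_j|\le L(\|\xi_j\|+D)$, which gives $\|v_n\|\le C(\|\Xi\|+D)^2$. The $L^4$ norm of $\|v_n\|^2\mathbf 1_{\Omega_0^c}$ is thus at most $C(d+M)^2\exp(-(d+M)/16)\le C/M$. Altogether,
\[
\|u_n\|_{L^8}^2\le\frac{Cd}{Ms_n^2}+C\kappa(1+I_n)\le\frac{Cd}{Ms_n^2}+CI_n .
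\]
The discrete Gronwall inequality and \eqref{eq:sums} finish the proof.
\end{proof}

\begin{lem}\label{lem:mean}
Under Assumption \ref{ass}, if $M\ge\sqrt d$, then for all $n<N$,
\[
\big\|\E[u_n\mid\Y_{t_{n+1}}]\big\|_{L^2}\le C\,\frac{\lambda_n^2}{s_n}\,\frac{\sqrt d}{M}.
\]
\end{lem}
\begin{proof}
Write $\Y=\Y_{t_{n+1}}$, $\Lambda=\Lambda_{n+1}$ and $I=I_{n+1}$. Lemma \ref{lem:info} and $M\ge\sqrt d$ give
\begin{equation}\label{eq:I}
\sqrt{I/M}+(1+I)/M\le C\lambda_n\sqrt d/M .
\end{equation}
Put $\Gamma=\ln\E^0[\exp(\Lambda)\mid\Y]$. Under $\Pp$, the conditional law of $\Xi$ given $\Y$ has density $\exp(\Lambda-\Gamma)$ with respect to its Gaussian law. Its relative entropy is $\mathcal K=\E[\Lambda\mid\Y]-\Gamma\ge0$. Since $\E\exp(-\Gamma)=1$, we have $\E\Gamma\ge0$ and $\|\Gamma_-\|_{L^2}\le C$. Therefore
\begin{equation}\label{eq:K}
\E\mathcal K\le\E\Lambda\le I/2,\qquad\|\mathcal K\|_{L^2}\le C(1+I).
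\end{equation}
Choose a $\Y$-measurable unit vector $\theta$ with $\|\E[u_n\mid\Y]\|=\E[\langle\theta,u_n\rangle\mid\Y]$. By \eqref{eq:dec} at $(Y_n,t_n)$, we have $\langle\theta,u_n\rangle\le J_1/s_n+CJ_2^2$, where
\[
J_1=\frac1M\sum_{j=1}^M\Big\langle\theta,\xi_j+\frac{s_n\zeta_j}Q\Big\rangle,\qquad
J_2=\max\big\{|\bar\eta|,\,|\langle\theta,\bar\xi\rangle|,\,|\langle\theta,\bar\zeta\rangle|\big\}.
\]
Under $\Pp^0$, given $\Y$, each of these four averages has independent centered summands of bounded subexponential norm.

In particular, $\ln\E^0[\exp(\tau MJ_1)\mid\Y]\le CM\tau^2$ for $0<\tau\le c$. The Gibbs variational inequality gives $\E[J_1\mid\Y]\le\mathcal K/(\tau M)+C\tau$. Optimizing in $\tau$,
\[
\E[J_1\mid\Y]\le C\big(\sqrt{\mathcal K/M}+\mathcal K/M\big).
\]
By \eqref{eq:I} and \eqref{eq:K}, the right side has $L^2$ norm at most $C\lambda_n\sqrt d/M$.

By Bernstein's inequality, \eqref{eq:transfer} applies at time $t_{n+1}$ to $T=cM\min\{J_2,J_2^2\}$. Since $J_2^2\le C(T/M+T^2/M^2)$, \eqref{eq:I} gives $\|J_2^2\|_{L^2}\le C\lambda_n^2\sqrt d/M$. Adding the two estimates proves the lemma.
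\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Lemmas \ref{lem:innov} and \ref{lem:mean} and \eqref{eq:sums} give $\W(\Law(Y_N),\Law(Z_N))\le C\sqrt d/M$. With Lemma \ref{lem:exact}, this proves the upper bound and also $ch\le\Err+C\sqrt d/M$. The lower bound now follows from \eqref{eq:gauss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}: the upper bound}
Denote the query points, their values and their weights by
\[
z_{j,n}=Y_n+s_n\xi_j,\qquad g_{j,n}=g(z_{j,n}),\qquad S_n=\sum_jg_{j,n},\qquad w_{j,n}=g_{j,n}/S_n .
\]
With $w_n=(w_{j,n})_j$, the sampler reads
\begin{equation}\label{eq:urn}
Y_n=W_{t_n}+\Xi a_n,\qquad a_{n+1}=a_n+\delta_nw_n,\qquad a_0=0\in\R^M .
\end{equation}
The coordinates $a_{j,n}$ increase with $n$, and $t_n\le\|a_n\|_1\le2$. In particular,
\begin{equation}\label{eq:crude}
\|Y_N\|_{L^4}\le CD\qquad\text{if }M\le d .
\end{equation}
By \eqref{eq:close}, \eqref{eq:gauss} and \eqref{eq:crude}, both parts of Theorem \ref{thm:small} hold for bounded $d$. From now on, $d$ is large in terms of $L$ and $\rho$. Put
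\[
p_n=\tfrac12\|a_n\|^2,\qquad y_{j,n}=s_na_{j,n},\qquad e_{j,n}=p_n+y_{j,n}.
\]
If $a_n$ were deterministic, $z_{j,n}$ would have law $\mathcal N(0,(1+2e_{j,n})\mathbf I_d)$. The next lemma, proved in Appendix \ref{app:radial}, shows that a Lipschitz function hardly sees the difference.
\begin{lem}\label{lem:radial}
Let $d$ be large and $M\le d$. Let $F\colon\R^d\to\R$ be $1$-Lipschitz, and put $\bar F(\sigma)=\E F(\sigma\xi)$. With probability at least $1-d^{-2}$,
\[
\big|F(W_t+\Xi a)-\bar F\big(\sqrt{t+\|a\|^2}\big)\big|\le C\sqrt\ell\qquad
\text{for all }t\in[0,1]\text{ and }\|a\|_1\le3 .
\]
\end{lem}
Note that $\bar F$ is $D$-Lipschitz. For $e\ge0$ define $\phi(e)=\E g(\sqrt{1+2e}\,\xi)$. This function is positive and $LD$-Lipschitz, and $\phi(0)=1$. Lemma \ref{lem:radial} shows that, with probability at least $1-d^{-2}$,
\begin{equation}\label{eq:radial}
|g_{j,n}-\phi(e_{j,n})|\le\ell\qquad\text{for all }j,n .
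\end{equation}
So \eqref{eq:urn} is an urn in which index $j$ is reinforced according to the profile $\phi$ at its level $e_{j,n}$.

The next lemma is deterministic. The common part $p_n$ of the levels can cross an interval only if $\phi$ is small there on average. But where $\phi$ is small, no index gets far enough ahead to make $p_n$ grow.
\begin{lem}\label{lem:urn}
Let $M\le D\le N$. There is $A=A(L,\rho)\ge1$ such that \eqref{eq:radial} implies
\[
p_N\le6q,\qquad\text{where }q=A^2\ell^3D/M^2 .
\]
\end{lem}
\begin{proof}
The constants $C$ below do not depend on $A$. Since $p_N\le2$, we may assume $q<1$. We have $Dq\ge\ell^3$, so $h\le1/D\le q/2$.

Let $n_1$ be the first $n$ with $s_n^2\le q$ or $p_n\ge q$. If $p_{n_1}<q$, then \eqref{eq:sums} gives $\|a_N\|\le\sqrt{2q}+2\sqrt q$, and we are done. Suppose that $p_{n_1}\ge q$. We derive a contradiction in three steps.

\emph{Step 1: the profile has small average on $[0,q]$.}
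For $n<n_1$ we have $\|a_n\|\le\sqrt{2q}$ and $\delta_n\le h/\sqrt q\le\sqrt q$. Hence
\[
p_{n+1}-p_n=\delta_n\langle a_n,w_n\rangle+\tfrac12\delta_n^2\|w_n\|^2\le2h .
\]
By \eqref{eq:radial}, $g_{j,n}\le1+\ell+LD(p_n+a_{j,n})$. It follows that
\[
S_n\langle a_n,w_n\rangle=\sum_ja_{j,n}g_{j,n}\le2(1+\ell)+4LDp_n\le CDq,\qquad
S_n\|w_n\|^2\le\max_jg_{j,n}\le CD\sqrt q .
\]
Thus $S_n(p_{n+1}-p_n)\le CDq\,\delta_n$. In the other direction, \eqref{eq:radial} and $\|a_n\|_1\le2$ give
\[
S_n\ge M\phi(p_n)-2LD-M\ell .
\]
The function $\phi$ varies by at most $2L$ on $[p_n,p_{n+1}]$, and $p_{n_1}\le2q$. Therefore
\begin{equation}\label{eq:area}
\int_0^q\phi(e)\dd e\le\sum_{n<n_1}\Big(\frac{S_n}M+\frac{C\ell D}M\Big)(p_{n+1}-p_n)\le\frac{C\ell D}M\,q .
\end{equation}

\emph{Step 2: no index gets far ahead.}
Put $H=A\ell^2D/M$ and $\mathcal H=\{e\in[0,q]:\phi(e)>H\}$. By \eqref{eq:area}, the Lebesgue measure of $\mathcal H$ satisfies $|\mathcal H|\le Cq/(A\ell)$. Also $H/M=q/(A\ell)$. Define
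\[
U(p,y)=y-\big|\mathcal H\cap[0,p+y]\big| .
\]
This function is nonincreasing in $p$ and nondecreasing in $y$. Let $n_2\le n_1$ be the first $n$ with $\max_je_{j,n}\ge q/2$, and let $n<n_2$. Since $p_{n+1}\ge p_n$ and $y_{j,n+1}\le y_{j,n}+hw_{j,n}$,
\[
U(p_{n+1},y_{j,n+1})-U(p_n,y_{j,n})\le\big|[e_{j,n},e_{j,n}+hw_{j,n}]\setminus\mathcal H\big| .
\]
The interval on the right lies in $[0,q]$. If it is not contained in $\mathcal H$, then $\phi(e_{j,n})\le H+L$, and so $w_{j,n}\le(H+L+\ell)/(\rho M)$. The right side is therefore always at most $ChH/M$. Summing over $n$,
\[
y_{j,n}\le|\mathcal H|+\frac{CH}M\le\frac{C_2q}{A\ell}=:y_*\qquad\text{for all }j\text{ and }n\le n_2 .
\]

\emph{Step 3: the levels cannot reach $q/2$.}
For $n<n_2$ we have $s_{n+1}^2\ge s_n^2/2\ge q/2$. Hence
\[
p_{n+1}-p_n=\tfrac12\delta_n\langle a_n+a_{n+1},w_n\rangle\le\delta_n\frac{y_*}{s_{n+1}}\le2y_*\frac h{s_n^2}.
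\]
By \eqref{eq:sums}, $p_{n_2}\le2y_*\ln(2/q)\le2\ell y_*$. So $\max_je_{j,n_2}\le3\ell y_*=3C_2q/A$. For $A>6C_2$ this contradicts the definition of $n_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}(i)]
By Lemmas \ref{lem:radial} and \ref{lem:urn}, every $1$-Lipschitz $F$ satisfies
\begin{equation}\label{eq:test}
\Pp\big(F(Y_N)>\E F(\xi)+7Dq\big)\le2d^{-2}.
\end{equation}
Let $E\subset\R^d$ be closed and nonempty, and let $E^+$ be its closed $8Dq$-neighborhood. We claim that
\begin{equation}\label{eq:prok}
\Pp(Y_N\in E)\le\gamma^d(E^+)+2d^{-2}.
\end{equation}
This is clear if $\gamma^d(E^+)\ge1-d^{-2}$. Otherwise, $F=\operatorname{dist}(\cdot,\R^d\setminus E^+)$ vanishes on a set of Gaussian measure at least $d^{-2}$. Gaussian concentration then gives $\E F(\xi)\le2\sqrt\ell<Dq$. Since $F\ge8Dq$ on $E$, the claim follows from \eqref{eq:test}.

Strassen's theorem \cite[Theorem 11.6.2]{Dudley} says that \eqref{eq:prok}, for all closed $E$, yields a coupling with $\Pp(\|Y_N-\xi\|>8Dq)\le2d^{-2}$. By H\"older's inequality and \eqref{eq:crude},
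\[
\W(\Law(Y_N),\gamma^d)\le8Dq+CD(2d^{-2})^{1/4}\le CDq .
\]
Since $Dq=A^2\ell^3d/M^2\ge1$, \eqref{eq:close} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}: the construction}
We add two terms to the constant density ratio. A small step in the first coordinate gives one vector of the batch a slight lead. A radial term then amplifies the lead. When the leader is at level $x$, its contribution to $p_n$ has lifted the other indices to a level of about $x^2$. To keep it ahead, the profile must satisfy roughly $\Phi(x)\ge Mx\,\Phi(x^2)$. We solve this relation by a power series and cut the series off before it violates the Lipschitz condition.

\begin{proof}[Proof of Theorem \ref{thm:small}(ii)]
Write $r=r(d,M)$. If $M<\ell^{24}$ or $M>D\ell^{-24}$, then $r\le\ell^{24}/M$ and the claim follows from \eqref{eq:gauss}. So assume
\begin{equation}\label{eq:range}
\ell^{24}\le M\le D\ell^{-24}.
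\end{equation}
All $o(\cdot)$ terms refer to $d\to\infty$, uniformly in $M$ and $N$. Set
\[
\varepsilon=\ell^{-2},\quad a_*=\frac{\ell^{-3}}M,\quad\omega=\varepsilon a_*,\quad
K=M\ell^7,\quad B=\ell^3,\quad R=\sqrt r\,\ell^{-11},\quad\nu=\frac\ell D .
\]
From \eqref{eq:range} and $1/M\le r\le1$ we get
\begin{equation}\label{eq:scales}
\nu+Ma_*^2+\ell/K=o(\omega),\qquad a_*=o(R),\qquad\nu=o(R^2),\qquad R\le\ell^{-11}.
\end{equation}

\emph{Step 1: the target.}
For $0\le e<1/B$ define
\begin{equation}\label{eq:Phi}
\Phi(e)=\sum_{k\ge0}(K/B)^k(Be)^{2^k-1},\qquad\text{so that}\qquad\Phi(e)=1+Ke\,\Phi(Be^2).
\end{equation}
Fix a smooth function $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\tau$ by $\Pp(\xi^{(1)}>\tau)=1/M$, so that $0\le\tau\le\sqrt\ell$. Put
\[
\psi(y)=\varepsilon\,\chi\big(\sqrt\ell\,(y-\tau)-1\big),\qquad
\varphi(e)=\chi\Big(\frac{4(e-a_*)}\omega-1\Big)\chi\Big(2-\frac eR\Big)\Phi(e).
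\]
The function $\varphi$ is zero outside $[a_*+\omega/4,2R]$ and equals $\Phi$ on $[a_*+\omega/2,R]$. With $e(x)=(\|x\|^2-d)/(2d)$, let
\[
G(x)=1+\psi(x^{(1)})+\varphi(e(x)),\qquad g=G\Big/\!\int G\dd\gamma^d,\qquad \mathrm d\mu=g\dd\gamma^d .
\]

\emph{Step 2: the target belongs to $\mathcal G_d$.}
The derivatives of $\psi$ of orders $1,2,3$ are $\mathcal O(\ell^{-1/2})$. Let $\Phi_*$ be the series \eqref{eq:Phi} with its $k$th term multiplied by $8^k$. On $[a_*,2R]$ and for $0\le i\le3$, we have $\Phi^{(i)}(e)\le e^{-i}\Phi_*(e)$. There, the $i$th derivatives of the two cutoffs are at most $C(\varepsilon e)^{-i}$. Thus $|\varphi^{(i)}(e)|\le C\Phi_*(e)(\varepsilon e)^{-i}$.

For such $e$ we have $(Be)^2\le r\ell^{-15}$. By \eqref{eq:r}, $M^{m+1}r^{2^m-1}\le D$ for all $m\ge1$. Hence
\begin{align*}
\frac{\Phi_*(e)}e&=\frac1e+8K+B\sum_{m\ge1}(8M\ell^4)^{m+1}(Be)^{2(2^m-1)}\\
&\le9M\ell^7+8D\ell^7\sum_{m\ge1}(8\ell^{-11})^m\le CD\ell^{-4}.
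\end{align*}
On the support of $\varphi(e(\cdot))$ we have $\|\nabla e\|\le2/D$, $\|\nabla^2e\|=D^{-2}$ and $\nabla^3e=0$. Also $\varepsilon eD\ge\omega D\ge1$ there. By the chain rule, the derivatives of $\varphi(e(\cdot))$ of orders $1,2,3$ have norm at most
\[
C\sup_{a_*\le e\le 2R}\frac{\Phi_*(e)}{\varepsilon eD}\le C\ell^{-2}.
\]
Finally, $\varphi\le D$, and $\Pp(e(\xi)\ge a_*)\le\exp(-D^2a_*^2/8)\le\exp(-\ell^2)$. So $1\le\int G\dd\gamma^d\le1+o(1)$. For large $d$ it follows that $g\ge\rho$ and $\mu\in\mathcal G_d$.

\emph{Step 3: an event of constant probability.}
Consider the following three conditions.
\begin{itemize}
\item[(a)] One index has $\xi_j^{(1)}\ge\tau+3\ell^{-1/2}$, and all others have $\xi_j^{(1)}\le\tau$.
\item[(b)] $\max_j|\xi_j^{(1)}|\le2\sqrt\ell$, and $|W_t^{(1)}|\le\ell^{-1}$ for $t\le3\ell^{-3}$.
\item[(c)] $|e(z_{j,n})-e_{j,n}|\le\nu$ for all $j$ and all $n\le N$.
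\end{itemize}
The Gaussian hazard rate at $y\ge0$ is at most $y+1$, so $\Pp(\xi^{(1)}\ge\tau+3\ell^{-1/2})\ge c/M$. Thus (a) has probability at least $c(1-1/M)^{M-1}\ge c/3$. Condition (b) has probability $1-o(1)$. So does (c), by Lemma \ref{lem:radial} with $F=\|\cdot\|$ and $\E\|\xi\|=D+\mathcal O(1)$. We work on the intersection of the three events, and label the index in (a) as $1$.

\emph{Step 4: the leader reaches $R/2$.}
Put $x_n=a_{1,n}$ and $b_n=\max_{j\ge2}a_{j,n}$. Suppose, for a contradiction, that $x_N<R/2$. We prove by induction that
\begin{equation}\label{eq:ind}
b_n\le a_*+\omega/8\qquad\text{for all }n\le N .
\end{equation}
It holds for $n=0$. Assume it up to some $n<N$, and let $k\le n$. Then
\begin{equation}\label{eq:time}
t_k\le\|a_k\|_1\le R+2Ma_*\le3\ell^{-3}.
\end{equation}
Consequently $1-s_k\le3\ell^{-3}=o(\varepsilon)$. Since $N\ge D$, we also have $x_{k+1}-x_k\le\delta_k\le2/D=o(\omega)$. By (b), \eqref{eq:urn} and \eqref{eq:time}, $|z_{j,k}^{(1)}-\xi_j^{(1)}|\le\ell^{-1/2}$ for every $j$. So (a) gives
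\[
G(z_{1,k})=1+\varepsilon+\varphi(e(z_{1,k})),\qquad G(z_{j,k})=1+\varphi(e(z_{j,k}))\quad(j\ge2).
\]
By \eqref{eq:scales}, $p_k\le x_k^2/2+o(\omega)$. With (c), for $j\ge2$,
\[
e(z_{j,k})\le a_*+\omega/8+x_k^2/2+o(\omega).
\]
If $x_k^2\le\omega/8$, this is at most $a_*+\omega/4$, and $G(z_{j,k})=1$. Otherwise $a_*\le8\ell^2x_k^2$, and so $e(z_{j,k})\le17\ell^2x_k^2\le Bx_k^2/4$. In either case,
\begin{equation}\label{eq:follow}
G(z_{j,k})\le2\,\Phi(Bx_k^2/4)\qquad(j\ge2).
\end{equation}
By \eqref{eq:urn}, the increments are related by
\[
a_{j,k+1}-a_{j,k}=\frac{G(z_{j,k})}{G(z_{1,k})}\,(x_{k+1}-x_k).
\]
We split the steps $k\le n$ into two groups.

If $x_k<(1+\varepsilon)a_*$, then $x_k^2\le\omega/8$, so the ratio is at most $1/(1+\varepsilon)$. These steps increase $x$ by at most $(1+\varepsilon)a_*+o(\omega)$ in total. They contribute at most $a_*+o(\omega)$ to $a_{j,n+1}$.

If $x_k\ge(1+\varepsilon)a_*$, then (c) gives
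\[
\max\{a_*+\omega/2,\;x_k/2\}\le(1-o(\varepsilon))x_k\le e(z_{1,k})\le2x_k\le R .
\]
By \eqref{eq:Phi}, $G(z_{1,k})\ge\Phi(x_k/2)\ge\tfrac12Kx_k\,\Phi(Bx_k^2/4)$. By \eqref{eq:follow}, the ratio is at most $4/(Kx_k)$. Since $x_{k+1}\le2x_k$, these steps contribute at most
\[
\frac4K\sum_k\frac{x_{k+1}-x_k}{x_k}\le\frac8K\ln\frac1{a_*}\le\frac{8\ell}K=o(\omega).
\]
Thus $b_{n+1}\le a_*+o(\omega)$, which proves \eqref{eq:ind}. But then $1\le\|a_N\|_1\le R+2Ma_*<1$. This contradiction shows that $x_N\ge R/2$.

\emph{Step 5: the output has the wrong norm.}
We now have $p_N\ge R^2/8$. Since $s_N=0$, (c) and \eqref{eq:scales} give $e(Y_N)\ge R^2/9$. Hence $\|Y_N\|\ge D+DR^2/10$ with probability at least $c$. The function $(\|x\|-D)_+$ is $1$-Lipschitz, and its mean under $\mu$ is at most $C$ by \eqref{eq:close}. Since $DR^2\to\infty$, for large $d$ we obtain
\[
\W(\Law(Y_N),\mu)\ge cDR^2-C\ge \tfrac c2\,\ell^{-22}Dr .
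\]
This proves (ii).

For the last sentence of the theorem, let $M\ge d^{1/3}$ and put $r_1=D/M^2$. Then $r_1^2\le1/M$. Hence $r_1^{2^m-1}\le r_1M^{-(2^{m-1}-1)}\le D/M^{m+1}$ for all $m\ge1$, and so $r=r_1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the gradient-free sampler of \cite{WZ} at a fixed temperature, the worst-case Monte Carlo error over $\mathcal G_d$ is $\sqrt d/M$ down to $M=\sqrt d$. For $h\le d^{-1/2}$, it is then $d/M^2$, up to logarithms, down to $M=d^{1/3}$. There it crosses the rate $\sqrt{d/M}$. The targets constructed for small batches converge to the reference Gaussian in total variation, since $\inf g\to1$.

For $M<d^{1/3}$ the two bounds of Theorem \ref{thm:small} do not match, and the exact exponent remains open. We have also not determined the error for $M,N<\sqrt d$, or the best dependence of the constants on $L$, $\rho$ and $\beta$.

\appendix
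\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
\begin{proof}
The backward heat equation gives $\partial_tf+(\nabla f)f+\frac12\Delta f=0$ for $t<1$. By It\^o's formula, $m_t=f(X_t,t)$ is a bounded martingale with $\mathrm dm_t=\nabla f(X_t,t)\dd W_t$. The residuals $\mathcal R_n=\int_{t_n}^{t_{n+1}}(m_t-m_{t_n})\dd t$ are martingale differences, and $\E\|\mathcal R_n\|^2\le h^2\E\|m_{t_{n+1}}-m_{t_n}\|^2$. Thus $\|\sum_{k<n}\mathcal R_k\|_{L^2}\le h\sup\|f\|$. Moreover,
\begin{equation}\label{eq:prop}
X_{t_n}-Z_n=\sum_{k<n}\mathcal R_k+h\sum_{k<n}\big(f(X_{t_k},t_k)-f(Z_k,t_k)\big).
\end{equation}
Gronwall's inequality gives $\|X_{t_n}-Z_n\|_{L^2}\le\exp(L_f)\,h\sup\|f\|$, which is the upper bound.

For the lower bound take $g(x)=1+\sigma\sin x^{(1)}$, which defines a target in $\mathcal G_d$ for small $\sigma>0$. Only the first coordinate matters, so let $d=1$. Then
\[
f(x,t)=\partial_x\ln\big(1+\sigma\exp(-(1-t)/2)\sin x\big),
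\]
and both $f$ and $\partial_xf$ are $\mathcal O(\sigma)$. By \eqref{eq:prop}, in $L^2$ we have $X_1-Z_N=\mathcal O(\sigma h)$ and $X_1-Z_N=\sum_n\mathcal R_n+\mathcal O(\sigma^2h)$.

Use the test function $F=\ln g$. It satisfies $F'(X_1)=m_1$ and $|F'|+|F''|=\mathcal O(\sigma)$. With $v(t)=\E m_t^2$, Taylor's formula and the martingale property give
\[
\E[F(X_1)-F(Z_N)]=\sum_n\E[m_1\mathcal R_n]+\mathcal O(\sigma^3h)
=\sum_n\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,v'(t)\dd t+\mathcal O(\sigma^3h).
\]
Since $|X_t-W_t|=\mathcal O(\sigma)$,
\[
v'(t)=\E\big[(\partial_xf(X_t,t))^2\big]=\sigma^2\exp(t-1)\,\E\sin^2W_t+\mathcal O(\sigma^3)
=\sigma^2\exp(-1)\sinh t+\mathcal O(\sigma^3).
\]
We have $\sinh t\ge t$ and $\sum_n\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,t\dd t\ge h/6$. For a small fixed $\sigma$, the difference of expectations is therefore at least $\sigma^2h/20$. Since $F$ is Lipschitz, the lower bound follows.
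\end{proof}

\section{Proof of Lemma \ref{lem:radial}}\label{app:radial}
We use Talagrand's comparison inequality \cite[Theorems 8.5.5 and 8.6.1]{Vershynin}. Let $(U_a)_{a\in\mathcal T}$, $\mathcal T\subset\R^M$, be a continuous process whose increments have subgaussian norm at most $C\|a-a'\|$. Then, with probability at least $1-2\exp(-u^2)$,
\[
\sup_{a,a'\in\mathcal T}|U_a-U_{a'}|\le C\Big(\E\sup_{a\in\mathcal T}\langle\xi',a\rangle+u\operatorname{diam}\mathcal T\Big),\qquad\xi'\sim\gamma^M .
\]
The increment bound below is the argument of \cite{Schechtman}; see also \cite[Section 11.1]{Vershynin}.
\begin{proof}
Fix $t\in[0,1]$ and $\sigma\in[0,3]$. Let $\mathcal T=\{a:\|a\|_1\le3,\ \|a\|=\sigma\}$ and $U_a=F(W_t+\Xi a)$. For $a,a'\in\mathcal T$, the vectors $a+a'$ and $a-a'$ are orthogonal. So $\Xi(a-a')$ is independent of $y=W_t+\Xi(a+a')/2$. Given $y$, the increment $U_a-U_{a'}$ has the law of
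\[
F\big(y+\tfrac12\|a-a'\|\xi\big)-F\big(y-\tfrac12\|a-a'\|\xi\big).
\]
This is an odd and $\|a-a'\|$-Lipschitz function of $\xi$, so it has the required subgaussian norm. Also $\E\sup_{a\in\mathcal T}\langle\xi',a\rangle\le3\sqrt{2\ln(2M)}$.

Every $U_a$ has mean $\bar F(\sqrt{t+\sigma^2})$. Combine the comparison inequality with Gaussian concentration at one point of $\mathcal T$. This gives the asserted bound on all of $\mathcal T$ with probability at least $1-d^{-12}$. Now take a union bound over the at most $8d^8$ pairs $(t,\sigma)$ with coordinates in $d^{-4}\mathbb Z$.

For general $(t,a)$, round $t$ down to this grid, and shrink $a$ until its norm lies on the grid. Outside an event of probability $\exp(-cd)$, we have $\|\Xi\|\le3D$, and $W$ varies by at most $1$ on every grid interval. The rounding then changes $F(W_t+\Xi a)$ by at most $2$. It changes $\bar F(\sqrt{t+\|a\|^2})$ by at most $D(d^{-2}+d^{-4})\le1$. For large $d$, the total failure probability is below $d^{-2}$.
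\end{proof}

\section{Proof of Proposition \ref{prop:threshold}}\label{app:threshold}
\begin{proof}
(i) For $M\ge D$ use Theorem \ref{thm:large}. For $M<D\le N$ use Theorem \ref{thm:small}(i), since $\ell^3d/M^2\le\sqrt{d/M}$ when $M\ge d^{1/3}\ell^2$. For $M,N<D$, \eqref{eq:close} and \eqref{eq:crude} bound the error by $CD\le Cdh$.

(ii) The terms defining $\vartheta(\alpha)$ are eventually positive and tend to zero, so the maximum is attained. The $m$th term is less than $\alpha/2$ exactly when $\alpha(m+\frac32-2^{m-1})<\frac12$. This holds because $m\le2^{m-1}$ and $\alpha<1/3$. Since $M\le2d^\alpha$ and $(m+1)/(2^m-1)\le2$, we have $r(d,M)\ge\frac14d^{-\vartheta(\alpha)}$. Theorem \ref{thm:small}(ii) now gives the lower bound. On the other hand, $dh+\sqrt{d/M}\le2d^{1/2-\alpha/2}$.

(iii) Only indices with $m+1>1/(2\alpha)$ give positive terms. Hence
\[
\frac{\vartheta(\alpha)}\alpha\le\max_{m+1>1/(2\alpha)}\frac{m+1}{2^m-1}\longrightarrow0\qquad(\alpha\to0).
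\]
Given $\tau>0$, choose $\alpha<1/3$ with $\vartheta(\alpha)<\tau\alpha$, and apply (ii) with $N=d$.
\end{proof}

\end{document}
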